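\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\RD}{\mathcal{RD}}
\newcommand{\bD}{\mathbf{D}}

\begin{document}

\title{A Strict Improvement of Order $L/\log L$ over the VKG Region for Nontrivial Finite Sources Using Combinatorial Message Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Viswanatha, Akyol and Rose showed that their `Combinatorial Message Sharing' (CMS) scheme for $L>2$ descriptions strictly enlarges the region of Venkataramani, Kramer and Goyal (VKG) for a binary symmetric source. They later extended this to sources satisfying certain conditions on the 2-descriptions problem. We determine when the improvement occurs and how large it can be, for memoryless sources with finite alphabets and one bounded distortion measure used by all decoders. The two regions differ if and only if $L>2$ and the problem is nontrivial, meaning that the rate-distortion function is not identically zero. For every fixed nontrivial source and distortion measure, the largest ratio of the VKG sum rate to the CMS sum rate, over all distortion constraints, is $\Theta(L/\log L)$. If the least possible distortion is required after the loss of any $\tau L$ descriptions, with $0<\tau<1$ fixed, VKG needs sum rate $\Theta(L)$. CMS needs $(1+o(1))R_0\ln L/\ln(1/\tau)$, where $R_0$ is the point-to-point rate at that distortion.
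\end{abstract}

\section{Introduction}

In Multiple Descriptions (MD) coding, a source is encoded into $L$ packets, of which an unknown subset reaches the receiver. Each subset has its own distortion constraint, and one asks which rates allow all the constraints to be met. The classical achievable regions for $L=2$ are those of El Gamal and Cover (EC) \cite{EC} and of Zhang and Berger (ZB) \cite{ZB}. Venkataramani, Kramer and Goyal (VKG) \cite{VKG} extended them to general $L$, keeping one codeword common to all descriptions. The `Combinatorial Message Sharing' (CMS) scheme of Viswanatha, Akyol and Rose \cite{CMS} gives each subset of the descriptions a common codeword of its own.

The main theorem of \cite{source} states that CMS is strictly better than VKG for a binary symmetric source under Hamming distortion, for all $L>2$. The strongest later versions known to us \cite{Gauss,journal} give two sufficient conditions for strict improvement. The first is that ZB improves on EC. The second, verified there for the quadratic Gaussian source, is that conditionally independent quantizers fail to exhaust the ZB region. Both conditions have to be checked source by source, and neither says how the gain grows with $L$. The problem of finding all cases in which the two regions coincide was posed in \cite{source}.

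We answer both questions for finite alphabets and a bounded distortion measure common to all decoders. For $L>2$ the regions coincide only if the rate-distortion function is identically zero. For every other source and distortion measure, the largest factor by which CMS reduces the sum rate is of order exactly $L/\log L$. This order is attained when the receiver must reach the least possible distortion after losing a fixed fraction of the descriptions. For that cross-section we also find the leading constant of the CMS sum rate. The converse for CMS rests on a coupling lemma for product measures whose coordinates are indexed by subsets. Other techniques, such as binning and coset codes, are known to reach points outside these regions in particular cases \cite{PPR,TC,SP}, and the ZB region was recently shown not to be tight in general \cite{BCL}. Those results do not compare CMS with VKG, which is our subject. Section~\ref{sec:prior} defines the two regions, and Section~\ref{sec:main} states and proves the theorem.

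\section{Formal Definitions and Prior Results}\label{sec:prior}

The source is iid with generic symbol $X$, whose PMF $p$ is positive on a finite alphabet $\mathcal{X}$. Let $\cL=\{1,\ldots,L\}$, $L\ge2$. Description $l$ has rate $R_l$. For each nonempty $K\subseteq\cL$, decoder $K$ receives the descriptions in $K$ and must attain expected distortion at most $D_K$. All decoders use the same finite reconstruction alphabet $\mathcal{Y}$ and the same measure $d:\mathcal{X}\times\mathcal{Y}\to\mathbb{R}$. Information is measured in nats, and $\KL$ denotes relative entropy.

Subtracting a function of $x$ from $d$ and rescaling only shifts and rescales the distortions. We therefore assume that $0\le d\le1$ and $\min_y d(x,y)=0$ for every $x$. Let $R(\cdot)$ and $D(\cdot)$ be Shannon's rate-distortion and distortion-rate functions, and put
\[
\Delta=\min_y\E\, d(X,y),\qquad R_0=R(0).
\]
The function $R$ is convex, nonincreasing and continuous on $[0,\infty)$, and it is positive exactly on $[0,\Delta)$ \cite{Berger}. We call $(p,d)$ \textit{nontrivial} if $\Delta>0$, or equivalently $R_0>0$. In that case $d_+$ denotes the smallest positive value of $d$. All auxiliary variables below have finite alphabets of unrestricted size.

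\subsection{VKG Encoding Scheme}

This scheme uses a shared variable $V$ and a variable $U_K$ for each nonempty $K\subseteq\cL$. Decoder $K$ outputs a function $Y_K$ of $V$ and $\{U_J\}_{J\subseteq K}$. The region $\RD_{VKG}$ is the closure of the set of tuples such that, for some choice of these variables and for all $K$, we have $D_K\ge\E\, d(X,Y_K)$ and
\begin{equation}\label{eq:vkg}
\sum_{l\in K}R_l\ge |K|\,I(X;V)+\sum_{\emptyset\ne J\subseteq K}H\big(U_J\mid V,\{U_{J'}\}_{J'\subsetneq J}\big)-H\big(\{U_J\}_{J\subseteq K}\mid X,V\big).
\end{equation}
Here and below, each entropy in the sum is conditioned on all the variables on which the corresponding codebook is conditioned.\footnote{The formulas printed in \cite{source,journal} omit some of this conditioning, for instance on $V$ in \eqref{eq:vkg}. We follow the code constructions described there.}

One special case will be used twice. If $U_1,\ldots,U_L$ are conditionally independent given $X$ and all other variables are constant, then \eqref{eq:vkg} reduces to
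\begin{equation}\label{eq:indep}
R_l\ge I(X;U_l),\qquad l\in\cL.
\end{equation}

\subsection{CMS Encoding Scheme}

This scheme uses the variables $U_K$ and a shared variable $V_A$ for each $A\subseteq\cL$ with $|A|\ge2$. Each codebook is generated conditionally on the codewords of its \textit{parents}:
\[
\pa(V_A)=\{V_B:B\supsetneq A\},\qquad
\pa(U_K)=\{V_A:A\cap K\ne\emptyset\}\cup\{U_J:\emptyset\ne J\subsetneq K\}.
\]
Decoder $K$ outputs a function $Y_K$ of $U_K$ and $\pa(U_K)$. For each nonempty $A$, an index of rate $r_A\ge0$ is placed in every description of $A$. Thus we require
\begin{equation}\label{eq:cms}
R_l\ge\sum_{A\ni l}r_A,\qquad D_K\ge\E\, d(X,Y_K).
\end{equation}
There are two published sets of conditions on the $r_A$. With \textit{sequential encoding} \cite{CMS,source}, the conditions are, for every family $\cQ$ of sets of a common size $w\ge2$ and every $K$,
\begin{align}
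\sum_{A\in\cQ}r_A&\ge\sum_{A\in\cQ}H(V_A\mid\pa(V_A))-H\big(\{V_A\}_{A\in\cQ}\mid X,\{V_B\}_{|B|>w}\big),\label{eq:alpha}\\
\sum_{l\in K}r_{\{l\}}&\ge\sum_{\emptyset\ne J\subseteq K}H(U_J\mid\pa(U_J))-H\big(\{U_J\}_{J\subseteq K}\mid X,\{V_B\}_{|B|\ge2}\big).\label{eq:beta}
\end{align}
To state the conditions for \textit{joint encoding} \cite{Gauss,journal}, let $\cW$ be a collection of auxiliary variables that contains the parents of all its members, and put
\begin{equation}\label{eq:Gamma}
\Gamma(\cW)=\sum_{W\in\cW}H(W\mid\pa(W))-H(\cW\mid X)\ \ge\ I(X;\cW).
\end{equation}
The inequality follows from the chain rule. For every family $\cQ$ of nonempty sets that is closed under taking supersets, one requires
\begin{equation}\label{eq:joint}
\sum_{A\in\cQ}r_A\ge\Gamma\big(\{V_A:A\in\cQ,\ |A|\ge2\}\cup\{U_J:\{l\}\in\cQ\text{ for all }l\in J\}\big).
\end{equation}
In either case the region is the closure of the resulting set of tuples.

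Adding \eqref{eq:alpha} and \eqref{eq:beta} over the layers of $\cQ$, and using that conditioning reduces entropy, gives \eqref{eq:joint}. So the sequential region lies inside the joint one. Our constructions satisfy \eqref{eq:alpha}--\eqref{eq:beta}, and our converses use only \eqref{eq:cms} and \eqref{eq:joint}. Hence $\RD_{CMS}$ may denote either region throughout.

Taking $V_A$ constant for $A\ne\cL$ shows that $\RD_{VKG}\subseteq\RD_{CMS}$. For $L=2$ both are the ZB region \cite{source,journal}. Finally, \eqref{eq:Gamma} and \eqref{eq:joint} with $\cQ=\{A:A\cap K\ne\emptyset\}$ give Shannon's bound for every tuple in $\RD_{CMS}$:
\begin{equation}\label{eq:shannon}
\sum_{l\in K}R_l\ge R(D_K).
\end{equation}

\section{Proof of Strict Improvement and of Its Order}\label{sec:main}

For a tuple $\bD=(D_K)$ of nonnegative distortions, let $S_{VKG}(\bD)$ and $S_{CMS}(\bD)$ be the least values of $\sum_lR_l$ in the two regions. The largest gain of CMS is
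\[
\rho_L=\sup\left\{\frac{S_{VKG}(\bD)}{S_{CMS}(\bD)}:\ S_{CMS}(\bD)>0\right\}.
\]
For $0<\tau<1$, let $\bD^\tau$ be the tuple with $D_K=0$ if $|K|\ge L-\lfloor\tau L\rfloor$ and $D_K=1$ (no constraint) otherwise. For a PMF $\pi$ on $\mathcal{X}$, let $h(\pi)=(\sum_x1/\pi(x))^{-1}$, with $h(\pi)=0$ if some $\pi(x)=0$. Define
\[
\kappa=\min_\pi\ \big[\KL(\pi\|p)+2h(\pi)\big].
\]
The function being minimized is continuous and positive, so $\kappa>0$.

\begin{thm}\label{thm:main}
Fix a source $p$ and a bounded distortion measure $d$ on finite alphabets, with $d$ used by all decoders.

(i) $\RD_{VKG}$ is a proper subset of $\RD_{CMS}$ if and only if $L>2$ and $(p,d)$ is nontrivial.

(ii) If $(p,d)$ is nontrivial and $0<\tau<1$ is fixed, then
\[
\kappa\tau^2L\le S_{VKG}(\bD^\tau)\le(\tau L+1)R_0\quad\text{for all }L,
\qquad
\lim_{L\to\infty}\frac{S_{CMS}(\bD^\tau)}{\ln L}=\frac{R_0}{\ln(1/\tau)}.
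\]

(iii) If $(p,d)$ is nontrivial, then as $L\to\infty$,
\[
\Big(\frac{\kappa}{2eR_0}-o(1)\Big)\frac{L}{\ln L}\le\rho_L\le\Big(\frac1e+o(1)\Big)\frac{L}{\ln L}.
\]
\end{thm}

For the binary symmetric source under Hamming distortion, $R_0=\ln2$. With $\pi=(\frac12+u,\frac12-u)$ we have $h(\pi)=\frac14-u^2$ and $\KL(\pi\|p)\ge2u^2$, so $\kappa=\frac12$. In the setting of \cite{source}, the gain therefore lies between $0.13\,L/\ln L$ and $0.37\,L/\ln L$ for all large $L$.

The rest of this section proves the theorem. We first recall two known results.

\medskip
\textbf{Inequalities for product measures:} Let $Q=\prod_{i=1}^nQ_i$ be a product PMF, and let $P$ be a PMF on the same finite space with $\KL(P\|Q)<\infty$. Marton's inequality \cite{Marton} states that there is a coupling of $\xi\sim P$ and $\xi'\sim Q$ whose Hamming distance satisfies
\begin{equation}\label{eq:marton}
\E\, d_H(\xi,\xi')\le\sqrt{n\,\KL(P\|Q)/2}.
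\end{equation}
The case $n=1$ is Pinsker's inequality. Next, let $J$ be a random set of coordinates that contains each coordinate with probability at most $a$. Shearer's inequality for relative entropy (see \cite{MT}) states that the marginals on $J$ satisfy
\begin{equation}\label{eq:shearer}
\E\,\KL(P_J\|Q_J)\le a\,\KL(P\|Q).
\end{equation}
Indeed, write $\KL(P\|Q)=\sum_ie_i$ by the chain rule. Convexity gives $\KL(P_J\|Q_J)\le\sum_{i\in J}e_i$.

\medskip
\textbf{Proof of (i):} The case $L=2$ was noted above. If $\Delta=0$, a constant reconstruction has zero distortion, and both regions are the nonnegative orthant. From now on $(p,d)$ is nontrivial.

Let $L\ge3$. We use a cross-section in which one description can be a copy of another. This cross-section and the expansion leading to \eqref{eq:eta} are adapted from \cite{Gauss}. The additional step is to choose the distortions so that \eqref{eq:eta} leads to a contradiction for every source.

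For $0<D^*<\Delta$, call $(X,Y)$ \textit{optimal} if $\E\, d(X,Y)\le D^*$ and $I(X;Y)=R(D^*)$. Every optimal pair satisfies
\begin{equation}\label{eq:support}
P(x\mid y)>0\quad\text{for all $x$ and all $y$ with $P(y)>0$.}
\end{equation}
To see this standard fact, let $-\lambda$ be the slope of a supporting line of $R$ at $D^*$. It is finite because $D^*>0$. An optimal channel minimizes $I(X;Y)+\lambda\E\, d(X,Y)$. Let $q$ be its output PMF. Since $I(X;Y)\le\E\,\KL(P_{Y|X}\|q)$ for all channels, with equality for this one, it also minimizes $\E\,\KL(P_{Y|X}\|q)+\lambda\E\, d(X,Y)$. Hence $P(y|x)\propto q(y)e^{-\lambda d(x,y)}$, which gives \eqref{eq:support}.

Define
\[
R^*=\min\{I(X;Y'\mid Y):\ (X,Y)\text{ optimal},\ \E\, d(X,Y')=0\}.
\]
The minimum exists by compactness. One admissible choice takes $Y'=Y$ when $d(X,Y)=0$, and a zero-distortion symbol otherwise. Then $P(Y'\ne Y)\le D^*/d_+$, so Fano's inequality shows that $R^*\to0$ as $D^*\to0$. Fix $D^*$ with $R^*<R_0$ and consider the tuple
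\begin{equation}\label{eq:point}
R_1=R_2=R(D^*),\quad R_3=R^*,\quad D_1=D_2=D^*,\quad D_{13}=D_{23}=0,
\end{equation}
with all other rates equal to $0$ and all other distortions equal to $1$.

\textit{CMS achieves \eqref{eq:point}.} Let $(X,Y,Y')$ attain $R^*$. We use the functional representation of $Y'$, as in \cite{Wang}. Define $Z=(Z_y)_{y:P(y)>0}$ by setting $Z_Y=Y'$ and drawing each other component $Z_y$ independently from $P_{Y'|Y=y}$. Then $Z$ is independent of $Y$, and $I(Z;X,Y)=I(Y';X\mid Y)=R^*$. Take $V_{12}=Y$, $U_3=Z$, and all other variables constant. Conditions \eqref{eq:alpha} and \eqref{eq:beta} hold with $r_{\{1,2\}}=R(D^*)$, $r_{\{3\}}=R^*$ and all other $r_A=0$. Decoders $1$ and $2$ output $Y$, and decoders $13$ and $23$ output $Z_Y$.

\textit{VKG does not achieve \eqref{eq:point}.} Suppose it does. Then there is a sequence of choices of auxiliary variables that meets all constraints at \eqref{eq:point} up to $o(1)$. Pass to a subsequence along which the law of $(X,Y_1,Y_2,Y_{13})$ converges. For $i=1,2$,
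\[
R(D^*)-o(1)\le I(X;Y_i)\le I(X;V,U_i)\le R(D^*)+o(1).
\]
Hence the limit of $(X,Y_i)$ is optimal, and
\begin{equation}\label{eq:limits}
I(X;V,U_2\mid Y_2)\to0,\qquad I(X;Y_1,Y_{13})\ge R(D^*)+R^*-o(1).
\end{equation}
The first quantity equals $\E\,\KL(P_{X|V,U_2}\|P_{X|Y_2})$. By \eqref{eq:support} and Pinsker's inequality, there is a constant $c>0$ such that the set $\mathcal{G}=\{(v,u_2):\min_xP(x|v,u_2)\ge c\}$ has probability tending to $1$.

Take $K=\{1,2,3\}$ in \eqref{eq:vkg}, and expand the last entropy in the order $U_1,U_3,U_{13},U_2,U_{23},U_{12},U_{123}$. Each variable contributes a conditional mutual information. Dropping the last two contributions gives
\begin{align*}
2R(D^*)+R^*+o(1)&\ge3I(X;V)+I(U_1;X|V)+I(U_3;X,U_1|V)+I(U_{13};X|V,U_1,U_3)\\
&\qquad+I(U_2;X,U_1,U_3,U_{13}|V)+I(U_{23};X,U_1,U_{13}|V,U_2,U_3)\\
&\ge I(X;Y_1,Y_{13})+I(X;V,U_2)+I(U_2;U_3|X,V)+I(U_{23};X|V,U_2,U_3).
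\end{align*}
Together with \eqref{eq:limits}, this forces
\begin{equation}\label{eq:eta}
I(U_2;U_3\mid X,V)+I(U_{23};X\mid V,U_2,U_3)\to0.
\end{equation}
We compare the law $P$ of $(X,V,U_2,U_3,U_{23})$ with
\begin{align*}
P'&=P(x,v,u_2)\,P(u_3|x,v)\,P(u_{23}|v,u_2,u_3),\\
P''&=P(x,v)\,P(u_2|v)\,P(u_3|x,v)\,P(u_{23}|v,u_2,u_3).
\end{align*}
Conditional laws and decoding functions are extended arbitrarily to arguments of probability zero. The left side of \eqref{eq:eta} is $\KL(P\|P')$, so $\E_{P'}d(X,Y_{23})\to0$. On $\mathcal{G}$ we have $P(x|v)\le P(x|v,u_2)/c$, and therefore $P''\le P'/c$. Also, $(V,U_2)$ has the same law under $P''$ as under $P$. Thus
\[
\E_{P''}d(X,Y_{23})\le c^{-1}\E_{P'}d(X,Y_{23})+P(\mathcal{G}^c)\to0.
\]
Under $P''$, the triple $(X,V,U_3)$ has its original law, and $X\to(V,U_3)\to Y_{23}$ is a Markov chain. Hence
\[
R^*+o(1)\ge I(X;V,U_3)\ge R(o(1))\to R_0.
\]
This contradicts $R^*<R_0$ and proves (i).

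\medskip
\textbf{A product representation:} For both converses in (ii), we express the sum rate through a divergence from a product measure. This is again done by functional representation.

\begin{lem}\label{lem:rep}
Fix CMS auxiliary variables and rates satisfying \eqref{eq:cms} and \eqref{eq:joint}. Let $1\le m<L$ and $G=\{V_A\}_{|A|>m}$. There are a finite random vector $\xi=(\xi_A)_{1\le|A|\le m}$ jointly distributed with $(X,G)$, a product PMF $Q=\prod_AQ_A$, and functions $f_K$, such that:

(a) $f_K(g,\xi)$ depends only on $g$ and on those $\xi_A$ with $A\cap K\ne\emptyset$. The pair $(X,f_K(G,\xi))$ has the law of $(X,Y_K)$.

(b) With $\Lambda(x,g)=\KL(P_{\xi|x,g}\|Q)$,
\[
\sum_lR_l\ge(m+1)I(X;G)+\E\,\Lambda(X,G).
\]
For VKG variables and rates satisfying \eqref{eq:vkg}, the same holds with $m=1$, $G=V$, and the coefficient $m+1$ replaced by $L$.
\end{lem}

\begin{proof}
Let $W=(W_i)$ list the auxiliary variables outside $G$, and put $\tilde Q(w|g)=\prod_iP(w_i\mid\pa(w_i))$. Each factor can be realized by a function of the parents and an independent finite seed: the seed lists one independent sample for each value of the parents. For $|A|\ge2$, let $\xi_A$ be the seed of $V_A$. Let $\xi_{\{l\}}$ consist of the seeds of all $U_J$ with $\min J=l$. Let $Q$ be the law of these independent seeds.

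Computing the variables in order defines a map $w=\omega(g,\xi)$ that sends $Q$ to $\tilde Q(\cdot|g)$. The variables known to decoder $K$ include all their own parents. They are therefore computed from $g$ and the $\xi_A$ with $A\cap K\ne\emptyset$. Composing with the decoding function defines $f_K$.

Now define the joint law of $(X,G,\xi)$ by setting, for $Q(\xi)>0$,
\[
P(\xi|x,g)=Q(\xi)\,\frac{P(w|x,g)}{\tilde Q(w|g)},\qquad w=\omega(g,\xi).
\]
This is a PMF, because $P(w|x,g)>0$ implies $\tilde Q(w|g)>0$. Under it, $(X,G,\omega(G,\xi))$ has the law of $(X,G,W)$, which proves (a). Moreover,
\[
\E\,\Lambda(X,G)=\sum_iH(W_i\mid\pa(W_i))-H(W\mid X,G)=\Gamma(G\cup W)-\Gamma(G).
\]
Applying \eqref{eq:joint} to the sets of size greater than $m$, and to all nonempty sets, gives
\[
\sum_lR_l\ge\sum_A|A|r_A\ge m\sum_{|A|>m}r_A+\sum_Ar_A\ge m\Gamma(G)+\Gamma(G\cup W).
\]
Since $\Gamma(G)\ge I(X;G)$, part (b) follows. For VKG, the claimed inequality is \eqref{eq:vkg} with $K=\cL$.
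\end{proof}

\textbf{Proof of (ii): VKG.} Put $t=\lfloor\tau L\rfloor$. For the upper bound, let $t+1$ descriptions carry conditionally independent outputs of a test channel attaining $R_0$. Every constrained decoder receives one of them, so \eqref{eq:indep} gives sum rate $(t+1)R_0$.

For the lower bound, fix $\epsilon>0$. Choose VKG variables with sum rate at most $S_{VKG}(\bD^\tau)+\epsilon$ and distortion at most $\epsilon$ whenever $|K|=L-t$. Apply Lemma~\ref{lem:rep}. Say that $(x,g,\xi)$ \textit{fails} if $d(x,f_K(g,\xi))>0$ for some $K$ of size $L-t$. Let $b(x,g)$ be the probability of failure given $(X,G)=(x,g)$. Then $\E\, b(X,G)\le2^L\epsilon/d_+$.

Fix $g$, write $\pi_g=P_{X|G=g}$, and suppose first that $\pi_g$ has full support. By \eqref{eq:marton}, couple each $\xi^x\sim P_{\xi|x,g}$ to one common $\xi'\sim Q$. If $\sum_xd_H(\xi^x,\xi')\le t$, then all the $\xi^x$ agree on some $K$ of size $L-t$. Decoder $K$ then has the same output for all of them. Since $\Delta>0$, this output has positive distortion for some $x$, so $(x,g,\xi^x)$ fails. Therefore
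\[
\tau L\Big(1-\sum_xb(x,g)\Big)_+\le\E\sum_xd_H(\xi^x,\xi')\le\sum_x\sqrt{\frac{L\Lambda(x,g)}2}
\le\sqrt{\frac{L\sum_x\pi_g(x)\Lambda(x,g)}{2h(\pi_g)}},
\]
where the last step is the Cauchy--Schwarz inequality. Square this, and use $(1-z)_+^2\ge1-2z$ and $h(\pi_g)\le\pi_g(x)$, to get
\[
\sum_x\pi_g(x)\Lambda(x,g)\ge2\tau^2L\Big(h(\pi_g)-2\sum_x\pi_g(x)b(x,g)\Big).
\]
This also holds when $\pi_g$ lacks full support, since then $h(\pi_g)=0$. Average over $G$, and recall that $I(X;G)=\E\,\KL(\pi_G\|p)$. Lemma~\ref{lem:rep} now gives
\[
S_{VKG}(\bD^\tau)+\epsilon\ge\tau^2L\big(\kappa-2^{L+2}\epsilon/d_+\big).
\]
Letting $\epsilon\to0$ proves the lower bound.

\medskip
\textbf{Proof of (ii): CMS achievability.} We encode the reconstruction in the sum of many shared bits, each of very small rate. Two familiar ideas are combined. A majority of $N$ votes is insensitive to $o(\sqrt N)$ of them \cite{BL}. Random committees of logarithmic size turn a constant fraction of faulty members into very few faulty committees, as in Bracha's work on Byzantine agreement \cite{Bracha}.

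Fix $\epsilon>0$ and put
\[
m=\Big\lceil\frac{(1+\epsilon)\ln L}{\ln(1/\tau)}\Big\rceil,\qquad N=\lceil L^{2+\epsilon}\rceil.
\]
Draw $N$ independent uniform $m$-subsets of $\cL$. Each lies inside a given set of size $t$ with probability at most $\tau^m\le L^{-1-\epsilon}$. The number $n'$ that do so is binomial with mean at most $2L$. Hence $\E\, e^{n'}\le e^{2(e-1)L}\le e^{4L}$ and $P(n'\ge5L)\le e^{-L}$. There are at most $2^L$ sets of size $t$. The probability that two draws coincide is at most $N^2(m/L)^m\to0$. So for large $L$ there is a family $\mathcal{H}$ of $N$ distinct $m$-sets such that every set of size at most $t$ contains at most $5L$ of them.

Let $(X,Y)$ attain $R_0$, and let $q$ be the PMF of $Y$, restricted to its support. Partition $\mathbb{R}$ into intervals $J_y$ of standard Gaussian measure $q(y)$. For $v\in\{\pm1\}^{\mathcal{H}}$, put $z(v)=N^{-1/2}\sum_Av_A$. With $\gamma=5L/\sqrt N$, define
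\[
\Omega_y=\{v:\ [z(v)-\gamma,\,z(v)+\gamma]\subseteq J_y\}.
\]
These sets are disjoint. Since $\gamma\to0$, the central limit theorem gives $2^{-N}|\Omega_y|\to q(y)$.

Given $(X,Y)$, let $\mathbf{V}=(V_A)_{A\in\mathcal{H}}$ be uniform on $\Omega_Y$. Let all other auxiliary variables be constant. A decoder that has lost at most $t$ descriptions misses at most $5L$ of these bits. The sum of its bits, divided by $\sqrt N$, therefore lies in $J_Y$. It recovers $Y$ and has zero distortion.

It remains to find the rates. Put $r=\ln2-H(\mathbf{V}|X)/N$. Since $Y$ is a function of $\mathbf{V}$,
\[
Nr=-\E\ln\big(2^{-N}|\Omega_Y|\big)-H(Y|X)\to H(Y)-H(Y|X)=R_0.
\]
The bits are exchangeable given $X$, so the terms in the chain rule for $H(\mathbf{V}|X)$ are nonincreasing. Any $j$ of the bits thus have conditional entropy at least $jH(\mathbf{V}|X)/N$. The right side of \eqref{eq:alpha} is therefore at most $|\cQ\cap\mathcal{H}|\,r$, and the right side of \eqref{eq:beta} is zero. We may take $r_A=r$ for $A\in\mathcal{H}$ and $r_A=0$ otherwise. The sum rate is $mNr=m(R_0+o(1))$. As $\epsilon$ was arbitrary,
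\[
\limsup_{L\to\infty}\frac{S_{CMS}(\bD^\tau)}{\ln L}\le\frac{R_0}{\ln(1/\tau)}.
\]

\textbf{A coupling for shared variables:} Losing the descriptions in a set $T$ hides $\xi_A$ only when $A\subseteq T$. A converse for CMS thus needs a coupling in which all the changed coordinates lie inside one moderately small subset of $\cL$. We repeatedly resample the coordinates inside a random set. It is known that Shearer's inequality gives entropy decay for such block dynamics (see \cite{CP}). Independent random sets would soon cover $\cL$, however. Instead, we use \eqref{eq:marton} to make each new set independent of the current state while keeping it almost equal to the previous set.

For $0<\theta<1$, let $\mu$ be the law of a random subset of $\cL$ that contains each element independently with probability $\theta$.

\begin{lem}\label{lem:couple}
Let $Q=\prod_AQ_A$ be a product PMF indexed by the sets $A\subseteq\cL$ with $1\le|A|\le m$. Let $\Lambda=\KL(P\|Q)<\infty$ and $k=\lceil\theta^{-m}\ln L\rceil$. There are jointly distributed $(\xi,T)\sim P\times\mu$, $(\xi',T')\sim Q\times\mu$ and $F\subseteq\cL$ such that
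\[
T\cup F=T'\cup F,\qquad \xi_A=\xi'_A\ \text{ whenever }A\not\subseteq T\cup F,\qquad \E|F|\le\sqrt{2kL\Lambda}.
\]
\end{lem}

\begin{proof}
We construct pairs $(\xi^{(j)},T_j)\sim P_j\times\mu$ for $0\le j\le k$, starting from $P_0=P$. Given the $j$th pair, obtain $\xi^{(j+1)}$ by redrawing each coordinate $A\subseteq T_j$ independently from $Q_A$. Let $P_{j+1}$ be its law, and put
\[
\Lambda_j=\KL(P_j\|Q),\qquad I_j=I(\xi^{(j+1)};T_j).
\]
Given $T_j$, the divergence of $\xi^{(j+1)}$ from $Q$ equals the divergence between the marginals of $P_j$ and $Q$ on the coordinates that were kept. Coordinate $A$ is kept with probability $1-\theta^{|A|}\le1-\theta^m$. So \eqref{eq:shearer} gives
\begin{equation}\label{eq:decay}
\Lambda_{j+1}+I_j=\E\,\KL\big(P_{\xi^{(j+1)}|T_j}\|Q\big)\le(1-\theta^m)\Lambda_j.
\end{equation}

Let $\nu_z$ be the law of $T_j$ given $\xi^{(j+1)}=z$. The average of $\KL(\nu_z\|\mu)$ over $z$ is $I_j$. Since $\mu$ is a product measure on $\{0,1\}^L$, inequality \eqref{eq:marton} supplies a coupling of $\nu_z$ and $\mu$. Draw $T_{j+1}$ from this coupling, given $(z,T_j)$. Then $T_{j+1}$ has law $\mu$ for every $z$, so $(\xi^{(j+1)},T_{j+1})\sim P_{j+1}\times\mu$. By Jensen's inequality,
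\[
\E|T_j\triangle T_{j+1}|\le\sqrt{LI_j/2}.
\]

From \eqref{eq:decay} we get $\sum_{j<k}I_j\le\Lambda$ and $\Lambda_k\le e^{-k\theta^m}\Lambda\le\Lambda/L$. By Pinsker's inequality, we can draw $\xi'\sim Q$, using only $\xi^{(k)}$ and fresh randomness, so that $P(\xi'\ne\xi^{(k)})\le\sqrt{\Lambda/(2L)}$.

Set $(\xi,T)=(\xi^{(0)},T_0)$ and $T'=T_k$. Let $F=\cL$ if $\xi'\ne\xi^{(k)}$, and $F=\bigcup_{j<k}(T_j\triangle T_{j+1})$ otherwise. The set $T_j\cup F$ is the same for all $j$, which gives the first two claims. Finally,
\[
\E|F|\le\sum_{j<k}\sqrt{LI_j/2}+\sqrt{L\Lambda/2}\le(\sqrt k+1)\sqrt{L\Lambda/2}\le\sqrt{2kL\Lambda}.\qedhere
\]
\end{proof}

\textbf{Proof of (ii): CMS converse.} We prove a statement that is uniform in $\tau$ and allows small positive distortions, since both features are needed for (iii). Put
\[
\delta_L=\exp(-L/\ln^2L).
\]

\begin{lem}\label{lem:converse}
For each $0<\epsilon<\frac12$ there is $L_0=L_0(p,d,\epsilon)$ such that the following holds for all $L\ge L_0$ and $1/\ln^2L\le\tau\le1$. Suppose that every $T\subseteq\cL$ with $|T|<\tau L$ is disjoint from some nonempty $K(T)$ with $D_{K(T)}\le\delta_L$. Then, with $\theta=(1-\epsilon)\tau$,
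\begin{equation}\label{eq:converse}
S_{CMS}(\bD)\ge(1-\epsilon)^2R_0\,\frac{\ln L}{\ln(1/\theta)}.
\end{equation}
\end{lem}

\begin{proof}
All estimates below are uniform in $\tau$ and $\bD$. Let
\[
m=\Big\lfloor\frac{(1-\epsilon)\ln L}{\ln(1/\theta)}\Big\rfloor,\qquad s=\lfloor L^{1-\epsilon/3}\rfloor.
\]
Since $\epsilon\le\ln(1/\theta)\le\ln(2\ln^2L)$, we have $1\le m<L$ for large $L$. Also $\theta^{-m}\le L^{1-\epsilon}$, so the number $k$ of Lemma~\ref{lem:couple} is at most $2L^{1-\epsilon}\ln L$.

Suppose \eqref{eq:converse} is false. Choose auxiliary variables and rates whose sum rate is below the right side of \eqref{eq:converse} and whose distortions are at most $D_K+\delta_L$. Apply Lemma~\ref{lem:rep} with this $m$. In particular, $\E\,\Lambda(X,G)\le\epsilon^{-1}R_0\ln L$. We show that $G$ alone permits a reconstruction with vanishing distortion.

Call $(x,g,\xi,T)$ \textit{good} if $|T|+s<\tau L$ and
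\[
d\big(x,f_{K(T\cup B)}(g,\xi)\big)=0\quad\text{for every }B\subseteq\cL\text{ with }|B|\le s.
\]
Let $T\sim\mu$ be independent of $(X,G,\xi)$. Its size has mean $\tau L-\epsilon\tau L$ and variance at most $L$, and $s\le\epsilon\tau L/2$ for large $L$. Chebyshev's inequality and a union bound over $B$ give
\begin{equation}\label{eq:good}
P\big((X,G,\xi,T)\text{ is not good}\big)\le\frac{4}{\epsilon^2\tau^2L}+(L+1)^s\,\frac{2\delta_L}{d_+}=o(1).
\end{equation}

For each $g$, let $\mathcal{X}_g=\{x:P(x|g)\ge1/\ln L\}$. Then $P(X\notin\mathcal{X}_G)\le|\mathcal{X}|/\ln L$. Given $G=g$, and independently of $X$, draw $(\xi',T')\sim Q\times\mu$. Then, for each $x\in\mathcal{X}_g$, draw $(\xi^x,T^x,F^x)$ given $(\xi',T')$ from the coupling of Lemma~\ref{lem:couple} for $P_{\xi|x,g}$. Put $F=\bigcup_{x\in\mathcal{X}_g}F^x$. By the definition of $\mathcal{X}_g$ and Jensen's inequality,
\[
\E|F|\le\E\sum_{x\in\mathcal{X}_G}\sqrt{2kL\Lambda(x,G)}\le(\ln L)\sqrt{2kL\,\E\,\Lambda(X,G)}=O(L^{1-\epsilon/2}\ln^2L).
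\]
Hence $P(|F|>s)=o(1)$. Define
\[
\hat Y=f_{K(T'\cup F)}(G,\xi')
\]
if $|T'\cup F|<\tau L$, and let $\hat Y$ be a fixed symbol otherwise. By construction, $X\to G\to\hat Y$ is a Markov chain.

Given $(X,G)=(x,g)$ with $x\in\mathcal{X}_g$, the pair $(\xi^x,T^x)$ has law $P_{\xi|x,g}\times\mu$. By \eqref{eq:good}, the following therefore hold together with probability $1-o(1)$: $X\in\mathcal{X}_G$, $|F|\le s$, and $(X,G,\xi^X,T^X)$ is good.

On this event, $T'\cup F=T^X\cup F$ has fewer than $\tau L$ elements. Let $K=K(T^X\cup F)$. A set $A$ that meets $K$ is not contained in $T^X\cup F^X$, so $\xi'_A=\xi^X_A$. Thus $\hat Y=f_K(G,\xi^X)$ by Lemma~\ref{lem:rep}(a), and goodness with $B=F$ gives $d(X,\hat Y)=0$.

We conclude that $\E\, d(X,\hat Y)=o(1)$. By continuity of $R$, it follows that $I(X;G)\ge I(X;\hat Y)\ge(1-\epsilon)R_0$ for large $L$. By Lemma~\ref{lem:rep}(b), the sum rate is at least $(m+1)(1-\epsilon)R_0$. This is at least the right side of \eqref{eq:converse}, a contradiction.
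\end{proof}

For fixed $\tau<1$, the tuple $\bD^\tau$ satisfies the hypothesis of Lemma~\ref{lem:converse} with $K(T)=\cL\setminus T$. Letting $L\to\infty$ and then $\epsilon\to0$ completes the proof of (ii).

\medskip
\textbf{Conditionally independent descriptions:} To bound $\rho_L$ from above, we need a VKG code for arbitrary distortion constraints. The next lemma handles all decoders except those with extremely small target distortion. Put $c_0=\Delta^2/2$ and $C=H(X)+1$.

\begin{lem}\label{lem:soft}
There is $M_0=M_0(p,d)$ with the following property. For all $M\ge M_0$ and $R_1,\ldots,R_L\ge0$, there are $U_1,\ldots,U_L$, conditionally independent given $X$, with $I(X;U_l)\le CMR_l$. For each nonempty $K$, some function of $\{U_l\}_{l\in K}$ has expected distortion at most
\[
\max\Big\{D\Big(\sum_{l\in K}R_l\Big),\ e^{-c_0M}\Big\}.
\]
\end{lem}

\begin{proof}
Pinsker's inequality, applied to $P_{XY}$ and $P_XP_Y$, gives
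\begin{equation}\label{eq:sqrt}
D(r)\ge\Delta-\sqrt{r/2}.
\end{equation}
Let $U'_l$ equal $X$ with probability $1-e^{-MR_l}$ and be erased otherwise, with erasures independent of each other and of $X$. Then $I(X;U'_l)\le MR_lH(X)$.

Fix $K$ and put $r=\sum_{l\in K}R_l$. From $\{U'_l\}_{l\in K}$ the decoder attains distortion $\Delta e^{-Mr}$. If $r\ge c_0$, this is at most $e^{-c_0M}$. If $1/M\le r<c_0$, it is at most $\Delta/2\le D(r)$, by \eqref{eq:sqrt}. If $r=0$, it equals $D(0)$. It remains to treat $0<Mr<1$. There are two cases, and which one applies depends only on $(p,d)$.

\textit{Case 1: all minimizers $y$ of $\E\, d(X,y)$ have the same column $d(\cdot,y)$.} Let $y^*$ be one of them. The function
\[
\eta(\pi)=\sum_x\pi(x)d(x,y^*)-\min_y\sum_x\pi(x)d(x,y)
\]
is at most $1$ and vanishes in a neighborhood of $p$. So $\eta(\pi)\le C_1\KL(\pi\|p)$ for some constant $C_1$. For any test channel,
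\[
\E\, d(X,Y)\ge\Delta-\E\,\eta(P_{X|Y})\ge\Delta-C_1I(X;Y).
\]
Hence $D(r)\ge\Delta-C_1r$. On the other hand, $\Delta e^{-Mr}\le\Delta-\Delta Mr/2$. Thus $U_l=U'_l$ suffices when $M\ge2C_1/\Delta$.

\textit{Case 2: two minimizers $y_{1},y_{-1}$ have different columns.} Put $\varphi(x)=\frac12(d(x,y_{-1})-d(x,y_{1}))$. Then $\E\,\varphi(X)=0$, $|\varphi|\le\frac12$, and $c_1=\E\,\varphi(X)^2>0$. Let $a_l=\min\{1,\sqrt{MR_l}\}$. Given $X$, draw signs $U''_l\in\{\pm1\}$ with means $a_l\varphi(X)$, independently of each other and of the $U'_l$. Bounding relative entropy by $\chi^2$-divergence gives $I(X;U''_l)\le a_l^2c_1\le MR_l$. So $U_l=(U'_l,U''_l)$ satisfies $I(X;U_l)\le CMR_l$.

Let $\sigma=\sqrt{Mr}\in(0,1)$, so that $\sigma^2=\sum_{l\in K}a_l^2$. The complex Riesz product
\[
Z=\prod_{l\in K}\big(1+\mathrm{i}\,a_lU''_l/\sigma\big)
\]
has modulus at most $e^{1/2}<2$. The decoder draws a sign $\zeta$ with conditional mean $\frac12\operatorname{Im}Z$ and outputs $y_\zeta$. Its expected distortion is $\Delta-\frac12\E[\varphi(X)\operatorname{Im}Z]$. Now
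\[
\E[Z\mid X=x]=\prod_{l\in K}\big(1+\mathrm{i}\,a_l^2\varphi(x)/\sigma\big).
\]
This number has modulus at least $1$. Its argument $\sum_{l\in K}\arctan(a_l^2\varphi(x)/\sigma)$ has the sign of $\varphi(x)$, and absolute value between $\sigma|\varphi(x)|/2$ and $\frac12$. Hence $\varphi(x)\operatorname{Im}\E[Z\mid X=x]\ge\sigma\varphi(x)^2/4$. The distortion is therefore at most $\Delta-c_1\sqrt{Mr}/8$. By \eqref{eq:sqrt}, this is at most $D(r)$ when $M\ge32/c_1^2$. The best deterministic decoder does at least as well.
\end{proof}

\textbf{Proof of (iii):} Part (ii) gives
\[
\liminf_{L\to\infty}\frac{\rho_L\ln L}{L}\ge\frac{\kappa\tau^2\ln(1/\tau)}{R_0}.
\]
The choice $\tau=e^{-1/2}$ yields the lower bound.

For the upper bound, fix $0<\epsilon<\frac12$ and let $L$ be large. Take any $\bD$ with $S=S_{CMS}(\bD)>0$, and CMS rates $R_l$ that attain this sum. Apply Lemma~\ref{lem:soft} to these rates with $M=L/(c_0\ln^2L)$, so that $e^{-c_0M}=\delta_L$. By \eqref{eq:shannon}, $D_K\ge D(\sum_{l\in K}R_l)$. The resulting variables $U_l$ therefore meet every constraint with $D_K>\delta_L$.

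Let $B\subseteq\cL$ be a smallest set that meets every $K$ with $D_K\le\delta_L$. For each $l\in B$, append to $U_l$ a conditionally independent output of a test channel attaining $R_0$. All constraints are now met, and \eqref{eq:indep} gives
\begin{equation}\label{eq:ratio}
\frac{S_{VKG}(\bD)}{S}\le CM+\frac{|B|R_0}{S}.
\end{equation}
The first term is $O(L/\ln^2L)$. The second vanishes if $B$ is empty. If $0<|B|<L/\ln^2L$, then $S\ge R(\delta_L)\ge R_0/2$ by \eqref{eq:shannon}, so the second term is at most $2L/\ln^2L$.

In the remaining case, put $\tau=|B|/L\in[1/\ln^2L,1]$. By minimality of $B$, every set of fewer than $\tau L$ descriptions is disjoint from some $K$ with $D_K\le\delta_L$. Lemma~\ref{lem:converse} applies, and with $\theta=(1-\epsilon)\tau$ it gives
\[
\frac{|B|R_0}{S}\le\frac{\theta\ln(1/\theta)}{(1-\epsilon)^3}\cdot\frac{L}{\ln L}\le\frac{1}{e(1-\epsilon)^3}\cdot\frac{L}{\ln L}.
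\]
These bounds on \eqref{eq:ratio} are uniform in $\bD$. Letting $L\to\infty$ and then $\epsilon\to0$ completes the proof of Theorem~\ref{thm:main}.\hfill$\square$

\section{Conclusion}

For finite alphabets and a bounded distortion measure common to all decoders, CMS strictly improves on VKG in every nontrivial problem with $L>2$. For each fixed such source and measure, its largest sum-rate gain is $\Theta(L/\log L)$. Large gains require distortions very close to the minimum: by Lemma~\ref{lem:soft}, the ratio is bounded in $L$ if all $D_K$ are bounded away from zero.

Theorem~\ref{thm:main}(ii) also shows a limit of message sharing. A point-to-point source code followed by a maximum distance separable erasure code achieves $\bD^\tau$ with sum rate at most $R_0/(1-\tau)$. On this cross-section the optimal, CMS and VKG sum rates are thus of orders $1$, $\log L$ and $L$. In particular, CMS is incomplete for every nontrivial $(p,d)$ once $L$ is large. We have not determined whether $\rho_L\ln L/L$ converges, nor classified the cases of equality when different decoders use different distortion measures.

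\end{document}
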